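\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\simc}{s_N^{imc}}
\newcommand{\sdfs}{s_N^{dfs}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\vs}{vs}
\DeclareMathOperator{\pw}{pw}

\begin{document}

\title{Searching a Graph Along a Depth-First Tree:\\
A Single-Exponential Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GSST algorithm of Kehagias, Hollinger and Gelastopoulos clears the nodes
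of a graph by following a spanning tree. Half of its variants use only
\emph{depth-first} trees. We ask what this restriction costs: if $k$ searchers
can clear a connected graph by an internal monotone connected search, how many
are needed along the \emph{best} depth-first tree?

We show that the answer is bounded in terms of $k$ alone, and that in the
worst case it is $2^{\Theta(k)}$. Our main theorem says that a connected graph
of pathwidth $p$ has, from every starting node, a depth-first ordering of
vertex separation at most $2^{11p+7}$. Given a path decomposition of width
$p$, such an ordering can be found in polynomial time. A family of planar
graphs of maximum degree three shows that exponential growth cannot be
avoided.
\end{abstract}

\section{Introduction}\label{sec1}

A team of searchers must capture a fast and invisible evader who hides in the
nodes of a graph. In an \emph{internal monotone connected} (IMC) search the
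searchers walk along edges, and the cleared region stays connected and never
shrinks. Kehagias, Hollinger and Gelastopoulos \cite{KHG} observed that the
clearing moves of such a search form a spanning tree. Their algorithm GSST
draws many spanning trees, searches the graph along each, and keeps the best
schedule. It has two ways of drawing a tree.

\begin{enumerate}
\item The tree is \emph{uniformly} random. Every spanning tree can then occur,
and two of the resulting variants are proved in \cite{KHG} to find an optimal
search eventually.

\item The tree is produced by a randomized \emph{depth-first search} (DFS).
This did better in several experiments of \cite{KHG}, but no guarantee is
given for it. On one graph that four searchers can clear, the DFS variants
never used fewer than five \cite[Section 6.1.2]{KHG}.
\end{enumerate}

The last observation suggests a question about depth-first trees themselves,
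independent of how they are sampled. Let $\simc(\G)$ be the IMC node search
number of $\G$. Let $\sdfs(\G)$ be the least number of searchers in an IMC
search whose clearing moves follow a depth-first tree. \emph{Is $\sdfs(\G)$
bounded by a function of $\simc(\G)$, and if so, how fast does this function
grow?}

The difficulty is visible in a ladder with $n$ rungs. A depth-first search that
runs down one side and returns along the other must guard $n$ nodes at once.
One that zigzags needs at most three searchers. In a general graph, ladders can
be nested within ladders, and a depth-first search may not postpone a branch
that it has entered.

We answer the question up to the constant in the exponent. For $k\geq8$,
\begin{equation}\label{eq:main}
2^{\lfloor (k-2)/6\rfloor}\;\leq\;
\max\left\{\sdfs(\G):\G\text{ connected},\ \simc(\G)\leq k\right\}
\;\leq\;2^{11k+8}.
\end{equation}
The main contribution is the upper bound. It follows from a statement that does
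not mention searchers (Theorem \ref{thm:dfs}): \emph{a connected graph of
pathwidth $p$ can be traversed depth-first, from any node, so that at most
$2^{11p+7}$ visited nodes have an unvisited neighbor at any one time}. There is
no restriction on degrees, and the traversal is computed from a path
decomposition in polynomial time.

Let us place this among earlier results. Connected search of trees was studied
by Barri\`ere et al.\ \cite{BFFS}. Dereniowski \cite{Der} proved that
\emph{connected} pathwidth is at most $2p+1$. Thus requiring a connected order
costs a constant factor, whereas by (\ref{eq:main}) requiring a depth-first
tree costs an exponential.

The closest work concerns tree decompositions indexed by a spanning tree of the
graph. Blanco et al.\ \cite{Blanco} showed that their width cannot be bounded
in terms of treewidth, and asked about pathwidth. Bourneuf et al.\
\cite{Bourneuf} obtained the bound $2^{O(p^2)}$ from Simon's factorization
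theorem, following a method of Boja\'nczyk and Pilipczuk \cite{BP}. Their tree
need not be depth-first. Our theorem gives width $2^{O(p)}$ with a depth-first
tree and a prescribed root (Corollary \ref{cor:td}).

Other measures of depth-first trees have also been optimized. Jaffke et al.\
\cite{Jaffke} study the height. Bourotte et al.\ \cite{Bourotte} study the
number of simultaneously open back edges, and bound treewidth from above in
terms of it. Eppstein, Goodrich and Liu \cite{EGL} compare \emph{breadth}-first
orderings with bandwidth. We know of no earlier bound on the vertex separation
of a best depth-first ordering in terms of pathwidth.

Two ingredients of our upper bound are familiar. One is that deleting a path
which meets every bag lowers the width of a path decomposition. The other is to
count disjoint paths across an interval of bags, as Hatzel et al.\
\cite{Hatzel} do for treedepth. The new ingredient is an induction on two
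parameters, in which a recursive call may stop early once it has destroyed
enough of these paths.

Section \ref{sec2} fixes the terminology. Section \ref{sec3} introduces two
measures of a path, and Section \ref{sec4} uses them to construct a single good
path. Section \ref{sec5} assembles such paths into a depth-first search.
Section \ref{sec6} proves the lower bound, and Section \ref{sec7} lists open
problems.

\section{Preliminaries}\label{sec2}

\subsection{Basic concepts and notation}

Graphs are finite and simple. The graph $\G=(V,E)$ to be searched is connected
and has $N$ nodes. For a node set or subgraph $A$, we write $\Gamma(A)$ for the
set of nodes outside $A$ with a neighbor in $A$. Paths have a direction and may
consist of one node. A \emph{prefix} of a path or ordering is an initial
segment, and $PQ$ is the path $P$ followed by the path $Q$.

The \emph{frontier} of $S\subseteq V$ is $\Gamma(V-S)$. The \emph{vertex
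separation} $\vs(\sigma)$ of an ordering $\sigma$ of $V$ is the largest size of
the frontier of a prefix of $\sigma$.

A \emph{path decomposition} is a sequence of node sets $B_i$, called
\emph{bags}, such that the bags containing any node form a nonempty interval
and the two ends of any edge share a bag. Its \emph{breadth} is
$\max_i|B_i|$, and its \emph{width} is one less. The \emph{pathwidth}
$\pw(\G)$ is the least possible width. By Kinnersley's theorem \cite{Kin},
$\pw(\G)=\min_\sigma\vs(\sigma)$.

An ordering $v_1,\dots,v_N$ is \emph{depth-first} if, for each $i<N$, the node
$v_{i+1}$ is adjacent to the last of $v_1,\dots,v_i$ that has a neighbor
outside $\{v_1,\dots,v_i\}$. Making that node the parent of $v_{i+1}$ gives a
\emph{depth-first tree} rooted at $v_1$. In such a tree every edge of $\G$
joins a node to one of its ancestors. Consequently every connected subgraph of
$\G$ contains a node that is an ancestor of all its other nodes.

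\subsection{Node search along a tree}

We use the node game of \cite{KHG}. At first all nodes are \emph{dirty}. A move
either places a new searcher at a fixed \emph{root} or slides a searcher along
an edge. A node becomes \emph{clear} when a searcher enters it. It becomes
dirty again if a path free of searchers joins it to a dirty node. An \emph{IMC
search} is a sequence of moves that clears all nodes and never lets a clear
node become dirty. The least number of searchers in an IMC search is
$\simc(\G)$. (Placing all searchers at one root is no restriction, since they
can walk from there through the clear region.)

The edges along which searchers first enter the nodes form a spanning tree
$\T$, and we say that the search \emph{follows} $\T$.

\begin{definition}
The number $\sdfs(\G)$ is the least number of searchers in an IMC search that
follows some depth-first tree of $\G$.
\end{definition}

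As in GSST, the root of the search need not be the root of the tree, and the
nodes need not be cleared in depth-first order. Our lower bound allows both
freedoms. Our upper bound uses neither.

\begin{lemma}\label{lem:search}
Let $\sigma$ be an ordering of $V$.
\begin{enumerate}
\item An IMC search that clears the nodes in the order $\sigma$ uses at least
$\vs(\sigma)$ searchers. In particular $\pw(\G)\leq\simc(\G)$.
\item If every prefix of $\sigma$ induces a subtree of a spanning tree $\T$,
then some IMC search with at most $\vs(\sigma)+1$ searchers follows $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every frontier node of the clear set must hold a searcher, which proves part 1.
For part 2, keep one searcher on each frontier node. At least one searcher is
left over. He walks through the clear set to the tree edge leading to the next
node, and slides along it.
\end{proof}

\section{Exposure and deficit of a path}\label{sec3}

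A \emph{strip} is a graph $\HH$, not necessarily connected, together with a
path decomposition $(B_i)_{i\in J}$. Here $J$ is a finite interval of integers,
empty bags are allowed, and $B_{i+1}$ is obtained from $B_i$ by adding or
removing at most one node. Any path decomposition can be put in this form
without increasing its breadth. Reversing the order of the bags gives a strip
again. An induced subgraph, such as $\HH-P$ for a path $P$, is made a strip by
restricting the bags to it.

The \emph{span} of a connected subgraph $A$ is the interval
$\spn_\HH(A)=\{i\in J: B_i\text{ meets }A\}$. We write $\HH[a,b]$ for the strip
induced by $B_a\cup\dots\cup B_b$, with index set $[a,b]$. If $A$ has span
$[a,b]$, every neighbor of $A$ lies in $\HH[a,b]$.

A \emph{piece} of $\HH$ is a component $\F$ of some $\HH[a,b]$, again with
index set $[a,b]$. A node of $\F$ that lies in a bag with index outside $[a,b]$
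belongs to $B_a\cup B_b$. Hence so does a node of $\F$ that has a neighbor in
$\HH$ outside $\F$.

The first measure of a path is the quantity that we want to keep small.

\begin{definition}
Let $P$ be a path in a strip $\HH$. A node $u$ of $P$ is \emph{exposed to} the
index $i$ if some path from $u$ to $B_i$ has no node in $P$ other than $u$. The
\emph{exposure} $\ex_\HH(P)$ is the maximum, over all prefixes $P'$ of $P$ and
all $i\in J$, of the number of nodes of $P'$ that are exposed to $i$ with
respect to $P'$.
\end{definition}

\begin{lemma}\label{lem:ex}
Exposure has the following properties.
\begin{enumerate}
\item If $P'$ is a prefix of $P$ and $\K$ is a component of $\HH-P'$, then
$|\Gamma(\K)|\leq\ex_\HH(P)$.
\item $\ex_\HH(PQ)\leq\ex_\HH(P)+\ex_{\HH-P}(Q)$.
\item If $Q$ lies in a piece $\F$ of $\HH$, then $\ex_\HH(Q)\leq3\ex_\F(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, all nodes of $\Gamma(\K)$ are exposed to any index in the span of
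$\K$.

For part 2, let $Q'$ be a prefix of $Q$ and let $u$ be exposed to $i$ with
respect to $PQ'$. If $u\in P$, it is exposed to $i$ with respect to $P$. If
$u\in Q'$, the witnessing path avoids $P$, so $u$ is exposed to $i$ in $\HH-P$
with respect to $Q'$.

For part 3, let $[a,b]$ be the index set of $\F$, and let $W$ witness that $u$
is exposed to $i$ in $\HH$. The longest prefix of $W$ inside $\F$ ends in
$B_a\cup B_b$, unless it is all of $W$ and $i\in[a,b]$. So in $\F$ the node $u$
is exposed to $a$, to $b$ or to $i$.
\end{proof}

The second measure records progress. A \emph{crossing} of an interval $I=[a,b]$
is a path whose span contains $I$. Every crossing contains a crossing that lies
in $\HH[a,b]$, namely a shortest subpath from $B_a$ to $B_b$. Let
$\varphi_\HH(I)$ be the largest number of disjoint crossings of $I$. By
Menger's theorem it is also the least size of a node set that meets every
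crossing. Enlarging $I$ or deleting nodes cannot increase $\varphi_\HH(I)$.

\begin{definition}
The \emph{deficit} of a nonempty path $P$ with span $I$ in a strip $\HH$ is
\[
\df_\HH(P)=\max_{i\in I}|B_i|-\varphi_{\HH-P}(I).
\]
\end{definition}

The deficit is at most the breadth of $\HH$. It is at least $1$, because $P$
meets every bag in its span. The next lemma says that progress made inside a
piece is also progress in the whole strip.

\begin{lemma}\label{lem:def}
Let $PQ$ be a path in $\HH$, where $Q$ is nonempty and lies in a piece $\F$ of
$\HH-P$. Put $I=\spn_\F(Q)$. Then for some $i\in I$,
\begin{equation}\label{eq:def}
|B_i|-\varphi_{\HH-PQ}(I)\geq\df_\F(Q),
\end{equation}
where $B_i$ is the bag of $\HH$. In particular $\df_\HH(PQ)\geq\df_\F(Q)$.
\end{lemma}

\begin{proof}
Let $\F$ be a component of $(\HH-P)[a,b]$, so that $I\subseteq[a,b]$. Choose
$i\in I$ maximizing $|B_i\cap V(\F)|$. Take a largest family of disjoint
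crossings of $I$ in $\HH-PQ$, and shorten them so that they lie in
$(\HH-P)[a,b]$. Each is then contained in $\F$ or disjoint from $\F$. At most
$\varphi_{\F-Q}(I)$ are of the first kind. Each crossing of the second kind
uses a node of $B_i-V(\F)$. Hence
\[
\varphi_{\HH-PQ}(I)\leq\varphi_{\F-Q}(I)+|B_i|-|B_i\cap V(\F)|,
\]
which is (\ref{eq:def}). The last assertion follows from
$I\subseteq\spn_\HH(PQ)$.
\end{proof}

\section{Paths of small exposure}\label{sec4}

\subsection{Motivation}

We want to join two given nodes by a path whose exposure depends only on the
breadth $w$. A long path may have an unvisited component running beside it, as
on the ladder. The path must therefore turn back from time to time and cut all
the crossings that accompany it. A turn can be made through pieces of breadth
at most $w-1$, to which induction applies.

Cutting the crossings one at a time in this way would lose a factor that grows
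with $w$ at each level of the induction. We avoid the loss by letting a
recursive call stop as soon as it has produced a prescribed deficit $j$. A
deficit of $j$ is obtained from a deficit of $j-1$ by cutting \emph{one} more
crossing. This leads to a recurrence in $w$ and $j$ with constant coefficients.

A call that stops early must leave its target within reach. We say that a path
\emph{heads for} $z$ if it is a prefix of a path ending at $z$. If such a path
$P$ does not end at $z$, its last node has a neighbor in the component of
$\HH-P$ that contains $z$.

\subsection{The construction}

\begin{theorem}\label{thm:path}
Let $w,j\geq1$, let $\HH$ be a connected strip of breadth at most $w$, and let
$u_0,z$ be nodes of $\HH$. There is a path $P$ starting at $u_0$ such that
\begin{enumerate}
\item $P$ heads for $z$;
\item $P$ ends at $z$, or $\df_\HH(P)\geq j$;
\item $\ex_\HH(P)\leq M(w,j)$, where $M(w,j)=2^{6(w-1)+5(j-1)}$.
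\end{enumerate}
\end{theorem}

We use induction on $w+j$. If $j=1$, the one-node path $u_0$ will do. If $w=1$,
then $\HH$ has a single node. For the rest of this subsection fix $w,j\geq2$
and $\HH$, assume the theorem for the pairs $(w,j-1)$ and $(w-1,j)$, and put
\[
M_1=M(w,j-1),\qquad M_2=M(w-1,j).
\]

Let $P$ be a path and $\F$ a piece of $\HH-P$. Let $y,x$ be nodes of $\F$,
with $y$ adjacent to the last node of $P$. The induction hypothesis, applied to
$\F$, gives two ways of extending $P$ by a path $Q$ that starts at $y$ and
heads for $x$ in $\F$.

\begin{enumerate}
\item A \emph{wide move} uses the pair $(w,j-1)$. It ends at $x$ or has
$\df_\F(Q)\geq j-1$. By Lemma \ref{lem:ex}, $\ex_{\HH-P}(Q)\leq3M_1$.
\item A \emph{narrow move} uses the pair $(w-1,j)$, and is available when $\F$
has breadth at most $w-1$. By Lemma \ref{lem:def}, it ends at $x$ or gives
$\df_\HH(PQ)\geq j$. By Lemma \ref{lem:ex}, $\ex_{\HH-P}(Q)\leq3M_2$.
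\end{enumerate}

Two narrow moves are enough to turn back.

\begin{lemma}\label{lem:turn}
Let $P$ be a path with span $[p,m]$, let $y\notin P$ be adjacent to its last
node, and let $x$ be a node of $(\HH-P)[p,m]$. Suppose that $\HH-P$ contains a
path $W$ from $y$ to $x$ such that $W-x$ does not meet both $B_p$ and $B_m$.
Then there is a path $Q$ from $y$ that heads for $x$ in $\HH-P$, has
$\ex_{\HH-P}(Q)\leq6M_2+1$, and either ends at $x$ or gives
$\df_\HH(PQ)\geq j$.
\end{lemma}

\begin{proof}
By symmetry assume that $W-x$ avoids $B_p$. Since $y$ lies in $\HH[p,m]$, the
path $W$ lies in $(\HH-P)[p,\max J]$. Let $r\geq m$ be least such that $y$ and
$x$ are in the same component of $(\HH-P)[p,r]$.

If $r=m$, this component has breadth at most $w-1$, because $P$ meets each of
$B_p,\dots,B_m$. A narrow move from $y$ to $x$ gives $Q$.

If $r>m$, then $y$ and $x$ lie in different components $\F_1$ and $\F_2$ of
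$(\HH-P)[p,r-1]$. The set $B_r-B_{r-1}$ consists of one node $v\notin P$, which
has neighbors $u_1\in\F_1$ and $u_2\in\F_2$. All bags containing $v$ have index
at least $r$, so $u_1,u_2\in B_{r-1}$. Thus each of $B_m,\dots,B_{r-1}$ meets
both $\F_1$ and $\F_2$, while each of $B_p,\dots,B_m$ meets $P$. It follows
that both pieces have breadth at most $w-1$.

Make a narrow move in $\F_1$ from $y$ to $u_1$. If it arrives, append $v$. Then
make a narrow move from $u_2$ to $x$ in $\F_2$, which is still a piece of the
remaining strip. The resulting path heads for $x$, and by Lemma \ref{lem:ex}
its exposure in $\HH-P$ is at most $3M_2+1+3M_2$. If either move fails to
arrive, the deficit is at least $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
We build the path one node at a time, in such a way that it always heads for
$z$. Call it \emph{finished} if it ends at $z$ or has deficit at least $j$.
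\emph{We stop as soon as the path is finished}, even in the middle of a move.
Each step below is therefore described on the assumption that this has not yet
happened.

Start by applying the theorem for $(w,j-1)$ to $\HH$, $u_0$ and $z$. This gives
a path $P_1$ with $\ex_\HH(P_1)\leq M_1$. As $P_1$ is unfinished,
$\df_\HH(P_1)=j-1$. Let $[p_1,m_1]$ be its span and put
$\varphi=\varphi_{\HH-P_1}([p_1,m_1])$. There are two cases.

\medskip\noindent\textbf{I.} \emph{$\varphi\geq1$.} Choose a set $X$ of
$\varphi$ nodes that meets all crossings of $[p_1,m_1]$ in $\HH-P_1$. There are
$\varphi$ disjoint crossings inside $(\HH-P_1)[p_1,m_1]$, so $X$ lies in that
strip too. We use the following criterion.

\begin{quote}
$(*)$ An extension $P$ of $P_1$ is finished if, for some $x\in X$, no crossing
of $\spn_\HH(P)$ in $\HH-P$ contains $x$.
\end{quote}

Indeed, all these crossings then meet $X-\{x\}$, so at most $\varphi-1$ of them
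are disjoint. The largest bag in the span is no smaller than before, so
$\df_\HH(P)\geq j$.

\smallskip\noindent\textbf{I.1} \emph{Reach a node of $X$, or separate it from
$z$.} Let $\C$ be the component of $\HH-P_1$ containing $z$, and let $y\in\C$
be adjacent to the last node of $P_1$. If $\C$ avoids $X$, choose any $x\in X$
and go to step I.2.

Otherwise take a shortest path $W$ in $\C$ from $y$ to $X$, and let $x$ be its
end. Since $W-x$ avoids $X$, it does not meet both $B_{p_1}$ and $B_{m_1}$. So
Lemma \ref{lem:turn} gives a path $Q$ heading for $x$. Append the nodes of $Q$
one by one, for as long as $x$ and $z$ lie in a common component of the
remaining graph. Each appended node belongs to that component, so the path
still heads for $z$.

If $x$ is appended, the path is finished by $(*)$. If $z$ is appended, it is
finished by definition. If $Q$ runs out before reaching $x$, it is finished by
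Lemma \ref{lem:turn}. The only other outcome is that $x$ and $z$ now lie in
different components.

\smallskip\noindent\textbf{I.2} \emph{Leave the span of the component of $x$.}
Let $P$ be the current path. Let $\K$ and $\C$ be the distinct components of
$\HH-P$ containing $x$ and $z$, and let $[a,b]$ be the span of $\K$. By $(*)$,
\begin{equation}\label{eq:leave}
\text{$P$, or any extension of $P$, is finished if its span is not contained
in $[a,b]$.}
\end{equation}
So the span of $P$ is contained in $[a,b]$. Choose $y\in\C$ adjacent to the
last node of $P$, and let $\F$ be the component of $(\HH-P)[a,b]$ containing
$y$. It is disjoint from $\K$, which meets each of $B_a,\dots,B_b$. Hence $\F$
has breadth at most $w-1$.

If $z\in\F$, a narrow move from $y$ to $z$ finishes the path. If not, the
component of $\C-V(\F)$ containing $z$ has a node $v$ adjacent to some
$u\in\F$. Make a narrow move from $y$ to $u$, and then append $v$. The path
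heads for $z$ throughout. As $v$ is adjacent to $\F$ but not in it, $v$ lies
outside $\HH[a,b]$. The path is now finished by (\ref{eq:leave}).

\smallskip
By Lemma \ref{lem:ex}, the exposure in Case I is at most
\begin{equation}\label{eq:I}
M_1+(6M_2+1)+(3M_2+1).
\end{equation}

\medskip\noindent\textbf{II.} \emph{$\varphi=0$.} Now no extension $P$ of $P_1$
leaves a crossing of its span $[p,m]$. If $P$ is unfinished, this has two
consequences:
\begin{gather}
|B_i|\leq j-1\quad\text{for all }i\in[p,m];\label{eq:small}\\
\text{no component of $\HH-P$ meets both $B_p$ and $B_m$.}\label{eq:oneside}
\end{gather}

\noindent\textbf{II.1} \emph{The rounds.} We extend the path in rounds,
counting $P_1$ as round 1. Let $P_n$ be the path after $n$ rounds and
$[p_n,m_n]$ its span. Let $\C_n$ be the component of $\HH-P_n$ containing $z$,
and let $y\in\C_n$ be adjacent to the last node of $P_n$.

If $z$ lies in $\HH[p_n,m_n]$, then by (\ref{eq:oneside}) we can apply Lemma
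\ref{lem:turn} with $x=z$. This finishes the path and is the last round.

Otherwise all bags containing $z$ lie on one side of $[p_n,m_n]$. Since the
spans only grow, this is the same side in every round. By symmetry assume that
it is the right side. The component $\C_n$ contains both $y$ and $z$, so it
meets $B_{m_n}$. Let $\F$ be the component of $(\HH-P_n)[m_n,\max J]$
containing $z$. Following a path in $\C_n$ from $z$ to its first node in
$B_{m_n}$, we find a node $x\in B_{m_n}$ that lies in $\F$. Round $n+1$ then
has two parts.

\begin{enumerate}
\item By (\ref{eq:oneside}), Lemma \ref{lem:turn} gives a path $Q$ from $y$
heading for $x$. Append nodes of $Q$ until the last node of the current path
has a neighbor $y'$ in $\F$. (Possibly none is appended. If $Q$ runs out first,
the path is finished.) No node of $\F$ has been used, so $\F$ is still a piece
of the remaining strip. The path heads for $z$ throughout, since it can be
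continued into $\F$ and then to $z$.
\item Make a wide move $R$ in $\F$ from $y'$ to $z$.
\end{enumerate}

Suppose that the resulting path $P_{n+1}$ is unfinished. Then
$\df_\F(R)\geq j-1$. Put $I=\spn_\F(R)$, so that $I\subseteq[m_n,m_{n+1}]$. By
(\ref{eq:def}) and (\ref{eq:small}), for some $i\in I$,
\[
\varphi_{\HH-P_{n+1}}(I)\leq|B_i|-(j-1)\leq0.
\]
Setting $m_0=p_1$, we conclude that for every unfinished $P_n$ with $n\geq1$,
\begin{equation}\label{eq:block}
\HH-P_n\text{ contains no crossing of }[m_{n-1},m_n].
\end{equation}
Every round adds a node, so the path is eventually finished. By Lemma
\ref{lem:ex}, the part added in round $n+1$ has exposure in $\HH-P_n$ at most
\[
L=(6M_2+1)+3M_1.
\]

\noindent\textbf{II.2} \emph{Few rounds are exposed to any one index.} Fix an
index $i$ and a prefix $P'$ of the final path. Let the last node of $P'$ belong
to round $q+1$. Suppose that a node $u$ of round $n+1$, where
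$1\leq n\leq q-2$, is exposed to $i$ with respect to $P'$. Let $W$ be a
witnessing path. We claim that
\begin{equation}\label{eq:window}
m_{n-1}<i\leq m_{n+2}.
\end{equation}

Since $P_{n+1}$ heads for $z$, the node $u$ lies in $\C_n$. The path $W$ avoids
$P_n$, so it lies in $\C_n$ as well. The span of $\C_n$ contains $m_n$. By
(\ref{eq:block}) it then lies to the right of $m_{n-1}$, which gives the first
inequality.

All bags containing $u$ have index at most $m_{n+1}$. If $i>m_{n+2}$, then
$W-u$ is nonempty and its first node shares a bag with $u$. So $W-u$ is a
crossing of $[m_{n+1},m_{n+2}]$ in $\HH-P_{n+2}$, contrary to
(\ref{eq:block}). This proves (\ref{eq:window}).

The sequence $m_0,m_1,\dots$ is nondecreasing, so (\ref{eq:window}) holds for
at most three values of $n$. The rounds that we have not considered are $1$,
$q$ and $q+1$. Round 1 contributes at most $M_1$ nodes exposed to $i$, and any
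other round at most $L$. The exposure in Case II is therefore at most
\begin{equation}\label{eq:II}
M_1+5L=16M_1+30M_2+5.
\end{equation}

\medskip
The bound (\ref{eq:II}) exceeds (\ref{eq:I}). Since $M_1=M(w,j)/32$,
$M_2=M(w,j)/64$ and $M(w,j)\geq2^{11}$, it is at most
\[
\left(\frac{16}{32}+\frac{30}{64}+\frac{5}{2^{11}}\right)M(w,j)<M(w,j).
\]
This completes the induction.
\end{proof}

\subsection{Reaching the target}

\begin{corollary}\label{cor:path}
Any two nodes of a connected strip of breadth at most $w$ are joined by a path
of exposure at most $2^{11w-6}$. Such a path can be computed in time polynomial
in the size of the strip.
\end{corollary}

\begin{proof}
Take $j=w+1$ in Theorem \ref{thm:path}. No path has deficit $w+1$, so the path
ends at its target.

For the running time, we may assume that $w$ is at most the number $N$ of
nodes. Each move is a recursive call. The caller requests its nodes one at a
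time and abandons the call when a stopping rule applies. Every stopping rule
depends only on the nodes already appended. So every call that is started
supplies at least one node of the final path, and the calls made by one caller
supply disjoint sets of nodes. The sum $w+j$ drops at each level of the
recursion, so there are at most $(2w+1)N$ calls in all. Apart from its
recursive calls, each call performs polynomially many computations of
components, shortest paths and disjoint paths.
\end{proof}

\section{Depth-first search on graphs of bounded pathwidth}\label{sec5}

A depth-first search can follow a prescribed path, provided that it deals with
each side component as soon as the component is cut off.

\begin{lemma}\label{lem:assemble}
Let $P=v_1\dots v_\ell$ be a path in a connected strip $\HH$. Suppose that
every component $\K$ of $\HH-P$ has a depth-first ordering of vertex separation
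at most $D$, starting at any given node of $\K$ that is adjacent to $P$. Then
$\HH$ has a depth-first ordering from $v_1$ of vertex separation at most
$\ex_\HH(P)+1+D$.
\end{lemma}

\begin{proof}
Assign each component of $\HH-P$ to its last neighbor on $P$. For
$i=1,\dots,\ell$, list $v_i$ and then the components assigned to $v_i$. List
each component in a depth-first ordering of vertex separation at most $D$ that
starts at a neighbor of $v_i$. While a component is being listed, its nodes
have no unlisted neighbors outside it. Once it is complete, they have no
unlisted neighbors at all. Hence the whole ordering is depth-first.

Consider a prefix in which $v_i$ is the last listed node of $P$. All unlisted
nodes lie in the component $\C$ of $\HH-\{v_1,\dots,v_{i-1}\}$ that contains
$v_i$. So a frontier node is in $\Gamma(\C)$, or is $v_i$, or is one of at most
$D$ nodes of the component being listed. By Lemma \ref{lem:ex},
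$|\Gamma(\C)|\leq\ex_\HH(P)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:dfs}
Let $\G$ be a connected graph with a path decomposition of width $p$, and let
$u_0$ be any node. Then $\G$ has a depth-first ordering $\sigma$ starting at
$u_0$ with
\[
\vs(\sigma)\leq2^{11p+7}.
\]
Given the decomposition, $\sigma$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
We show by induction on $w$ that a connected strip $\HH$ of breadth at most $w$
has, from any node, a depth-first ordering of vertex separation at most
$D(w)=2^{11w-4}$. The theorem is the case $w=p+1$. For $w=1$ there is only one
node, so let $w\geq2$ and put $g=2^{11w-6}$.

By Corollary \ref{cor:path}, there is a path $P$ of exposure at most $g$ from
the starting node to the last nonempty bag. Let its span be $[a,b]$. Let $\K$
be a component of $\HH-P$, and let $y\in\K$ be adjacent to $P$. Apply the
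corollary in $\K$ to obtain a path $P'$ from $y$ to the first bag that meets
$\K$.

The node $y$ lies in a bag with index at least $a$. So every bag that meets
$\K$ also meets $P$ or $P'$. Hence all components of $\K-P'$ have breadth at
most $w-1$. Apply Lemma \ref{lem:assemble} first to $P'$ in $\K$, and then to
$P$ in $\HH$. This gives an ordering of vertex separation at most
\[
2(g+1)+D(w-1)=2^{11w-5}+2+2^{11w-15}\leq D(w).
\]
The paths used in the whole recursion are disjoint, so Corollary
\ref{cor:path} is invoked at most $N$ times.
\end{proof}

\begin{corollary}\label{cor:upper}
If $\G$ is connected and $\simc(\G)\leq k$, then $\sdfs(\G)\leq2^{11k+8}$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:search}, $\pw(\G)\leq k$. Apply part 2 of that lemma to the
ordering of Theorem \ref{thm:dfs} and its depth-first tree.
\end{proof}

\begin{remark}
This gives a guarantee for the variant DFS GSST-R of \cite{KHG}, which picks
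the next tree edge at random. In each iteration it has positive probability of
choosing our tree, root and ordering $\sigma$. It adds a searcher only when all
those present guard distinct frontier nodes, so it then uses at most
$\vs(\sigma)+1$ searchers. With probability one it eventually finds a search
with at most $2^{11k+8}$ searchers. We claim no useful bound on the number of
iterations.
\end{remark}

\begin{corollary}\label{cor:td}
A connected graph of pathwidth $p$ has a tree decomposition of width at most
$2^{11p+7}$ that is indexed by a depth-first tree with any prescribed root, and
in which every node belongs to its own bag.
\end{corollary}

\begin{proof}
Let $\T$ be the tree of the ordering in Theorem \ref{thm:dfs}. Let $V[v]$
consist of $v$ and its descendants, and give $v$ the bag
$\{v\}\cup\Gamma(V[v])$. Each edge lies in the bag of its lower end. The bags
containing a node $u$ are indexed by $u$ and by the tree paths from $u$ down to
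its neighbors, so they form a subtree. Finally, $\Gamma(V[v])$ is contained in
the frontier of the set of nodes that precede $v$.
\end{proof}

\section{A matching exponential lower bound}\label{sec6}

We nest ladders by repeatedly substituting a graph with three terminals for
each node. Substitution of this kind is classical in the study of long cycles
in cubic graphs \cite{GW}. A ladder is also the basic bad example in
\cite[Section 3.2]{Bourneuf}.

Fix $n\geq2$. The graph $\Y$ has three \emph{arms}, indexed by $i$ modulo $3$.
Arm $i$ consists of two paths $a^i_1\dots a^i_n$ and $b^i_1\dots b^i_n$, the
\emph{rungs} $a^i_hb^i_h$ for $1\leq h\leq n$, and a \emph{tip} $z^i$ adjacent
to $a^i_n$ and $b^i_n$. The arms are joined by the three edges
$a^i_1b^{i+1}_1$. The graph $\Y$ is outerplanar and 2-connected. Its tips have
degree two and its other nodes have degree three.

We define graphs $\HH_d$ with three \emph{terminals}. The graph $\HH_0$ is a
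single node, which plays the role of all three terminals. To obtain $\HH_d$,
replace every node $v$ of $\Y$ by a copy $\HH^v$ of $\HH_{d-1}$, and attach the
edges at $v$ to different terminals of $\HH^v$. One terminal is left over at
each tip, and these are the terminals of $\HH_d$. By induction, $\HH_d$ is
connected and planar, with its terminals on the outer face. All degrees are at
most three, and the terminals have degree at most two.

\begin{lemma}\label{lem:cut}
Starting from any terminal, $\HH_d$ has an ordering in which every prefix is
connected and is joined to the remaining nodes by at most $6d$ edges.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. By symmetry, let the terminal belong to the tip
$z^1$. Order $\Y$ as
\[
z^1,a^1_n,b^1_n,\dots,a^1_1,b^1_1,\quad
b^2_1,a^2_1,\dots,b^2_n,a^2_n,z^2,\quad
b^3_1,a^3_1,\dots,b^3_n,a^3_n,z^3.
\]
Every node but the first has an earlier neighbor. For each node $v$, at most
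six edges have one end at or before $v$ and the other at or after $v$. At most
four arise from the current arm, and at most two more lead into arm 3.

Replace each $v$ by an inductive ordering of $\HH^v$. Start it at a terminal
joined to an earlier copy, or at the given terminal if $v=z^1$. Every prefix is
connected, and at most $6+6(d-1)$ edges leave it.
\end{proof}

\begin{lemma}\label{lem:leak}
Let $P$ be a path between two terminals of $\HH_d$, and let $z$ be the third
terminal. Then at least one of the following holds.
\begin{enumerate}
\item For some prefix $P'$ of $P$, a component of $\HH_d-P'$ has at least $n$
neighbors.
\item At least $2^d$ nodes $u$ of $P$ are joined to $z$ by a path having no
node in $P$ other than $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=0$ the second statement holds. Let $d\geq1$, and suppose by symmetry
that $P$ starts in the copy at $z^1$ and ends in the copy at $z^2$. At most
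three edges leave any copy, and only two leave the copy at a tip. So $P$ passes
through each copy at most once, from one of its terminals to another. It
therefore projects to a path $\overline P$ from $z^1$ to $z^2$ in $\Y$.

If the part of $P$ in some copy satisfies statement 1 in that copy, then $P$
satisfies it in $\HH_d$. By induction we may thus assume that statement 2, with
$d-1$ in place of $d$, holds in every copy through which $P$ passes.

\smallskip\noindent\textbf{I.} \emph{$\overline P$ contains $z^3$.} For each
$h$, the pair $\{a^3_h,b^3_h\}$ separates $z^3$ from both other tips. So one
node of the pair precedes $z^3$ on $\overline P$, and the other follows it. Let
$P'$ be the prefix of $P$ that ends just before the copy at $z^3$. All copies
from $z^3$ onward lie in one component $\K$ of $\HH_d-P'$. Each of the $n$
rungs joins $\K$ to a different copy that meets $P'$. That copy is connected,
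so it contains a neighbor of $\K$. Hence statement 1 holds.

\smallskip\noindent\textbf{II.} \emph{$\overline P$ avoids $z^3$.} Since $\Y$
is 2-connected, the component of $\Y-\overline P$ containing $z^3$ has two
distinct neighbors $v,v'$ on $\overline P$. The copies that replace this
component form a connected subgraph, which avoids $P$ and contains $z$. It is
attached to $\HH^v$ and to $\HH^{v'}$ at their third terminals. Each of these
two copies supplies $2^{d-1}$ nodes for statement 2.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\geq1$ there is a connected planar graph $\G_d$ of maximum degree
three with
\[
\simc(\G_d)\leq6d+2\qquad\text{and}\qquad\sdfs(\G_d)\geq2^d.
\]
\end{theorem}

\begin{proof}
Put $n=2^d$. Let $\G_d$ consist of three copies of $\HH_d$ and a new node $o$
joined to one terminal of each copy. List $o$ first, and then the three copies
as in Lemma \ref{lem:cut}. Every prefix is connected and has at most $6d+1$
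frontier nodes. Joining each node to an earlier neighbor gives a spanning tree
to which Lemma \ref{lem:search} applies, so $\simc(\G_d)\leq6d+2$.

Now take a depth-first tree $\T$ and an IMC search that follows it. One of the
three copies, say $\HH$, contains neither the root of $\T$ nor the root of the
search. Let $r$ be its terminal adjacent to $o$. The edge $or$ is a bridge. So
$\T$ restricts to a tree on $\HH$ rooted at $r$, and the search clears each
node of $\HH$ after its ancestors in that tree.

Let $P$ be the tree path from $r$ to another terminal of $\HH$. By Lemma
\ref{lem:leak}, there are a prefix $P'$ of $P$ and a component $\K$ of $\HH-P'$
with at least $2^d$ neighbors on $P'$. (Under statement 2 the third terminal is
not on $P$, because $2^d>1$, and we take its component in $\HH-P$.)

Let $v$ be the node of $\K$ that is an ancestor of all the others. Each
neighbor $u\in P'$ of $\K$ is an ancestor or a descendant of some node of $\K$.
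But no node of $P'$ has an ancestor in $\K$. So $u$ is an ancestor of a node of
$\K$, and hence a proper ancestor of $v$. Just before $v$ is cleared, all of
$\K$ is dirty and all these neighbors are clear. Each of them must hold a
searcher.
\end{proof}

Corollary \ref{cor:upper} and Theorem \ref{thm:lower} together prove
(\ref{eq:main}). Since $\pw(\G_d)\leq6d+1$, Theorem \ref{thm:dfs} is also
optimal up to the constant in the exponent. On $\G_d$, every DFS variant of
GSST uses at least $2^d$ searchers, however long it runs.

\section{Conclusion}\label{sec7}

We have determined how much can be lost, in terms of the search number, by
searching a connected graph only along depth-first trees.

\begin{enumerate}
\item The loss does not depend on the size of the graph. Pathwidth $p$
guarantees a depth-first ordering of vertex separation $2^{O(p)}$ from every
node, and a path decomposition yields one in polynomial time.
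\item The loss can be exponential, even for planar graphs of maximum degree
three.
\end{enumerate}

The following questions remain open.

\begin{enumerate}
\item \textbf{The base of the exponential.} Our bounds place it between
$2^{1/6}$ and $2^{11}$. We have not tried to optimize either constant.
\item \textbf{Restricted graphs.} Is $\sdfs(\G)$ polynomial in $\simc(\G)$ when
$\G$ is outerplanar, or when $\G$ is 4-connected and planar?
\item \textbf{Computation.} Is it fixed-parameter tractable in $k$ to decide
whether $\sdfs(\G)\leq k$?
\end{enumerate}

\end{document}
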